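# Asymptotic optimality of the intersection–union test for simultaneous bioequivalence of normal endpoints with nonnegative partial correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bioequivalence on several endpoints is usually established by requiring every endpoint to pass two one-sided tests. This intersection–union test ignores the correlation between endpoints. We determine, to first order, how much any valid procedure can gain over it. We assume normal endpoints whose partial correlations are nonnegative, possibly after changes of sign. The strength of the dependence, the variances and the planned alternative are unrestricted. When the effective number of endpoints is large or the level is small, there is a sharp threshold in the sample size. Just above it, the fixed-sample intersection–union test has power close to one. Just below it, no valid procedure declares bioequivalence with probability appreciably above its level, even if it is fully adaptive and knows the covariance matrix. For any number of endpoints and error rates at most 1/4, the sample size of the test is optimal up to a universal factor. Both conclusions can fail if the correlations are merely positive.

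**Keywords:** adaptive design, bioequivalence, Gaussian free field, intersection–union test, multiple endpoints, total positivity

## 1 Introduction

A bioequivalence trial with several endpoints succeeds only if all of them pass, so added endpoints raise the sample size. The standard analysis [1] makes no use of their correlation, and alternatives that do use it have been studied [2, 3]. Østerdal, Raymond and Pipper [4] give the unused correlation as a motivation for their two-stage procedure. Yet in their simulations the cost of a second endpoint persists until the correlation is almost one. This raises the question of whether the cost comes from the analysis or from the problem itself.

For normal endpoints with nonnegative partial correlations we establish:

1) a lower bound on the number of subjects needed by any adaptive procedure, which the standard test attains to first order when the effective number of endpoints is large or the level is small;

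2) a random mean shift that cannot be detected, although one of its coordinates is, to first order, as large as the expected maximum of the noise;

3) optimality of the standard test up to a universal factor, for any number of endpoints and error rates at most 1/4.

Optimal equivalence testing is well understood for one endpoint [5]. For several one-sided hypotheses the intersection–union test is optimal among monotone tests [6], but non-monotone tests can be uniformly more powerful [1, 7]. A bound on all tests amounts to a Gaussian detection problem in the maximum norm. Its sharp threshold is classical for independent coordinates [8], and a related threshold is known for paths in a binary tree [9]. Detection of general sets of shifts is studied in [10, 11, 12]. The general bounds there lose at least a constant factor in signal strength, so they do not decide whether a given test is efficient. We know of no earlier result that identifies the leading constant throughout the class considered here.

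Let $Y_1,Y_2,\dots$ be independent $N(\theta,\Sigma)$ vectors in $\mathbb R^K$, such as within-subject differences of log responses. The matrix $\Sigma$ is positive definite, with diagonal entries $\sigma_k^2$. The null hypothesis is
$$H_0:\ \max_k|\theta_k|\ge\Delta .$$
Fix $\alpha\in(0,1/2]$ and put $z=\Phi^{-1}(1-\alpha)$. With $n$ subjects, the intersection–union test declares bioequivalence if
$$|\bar Y_k|+z\sigma_k/\sqrt n<\Delta\quad\text{for all }k. \tag{1}$$

Section 2 states the main result, and Section 3 describes the construction behind it. Section 4 gives consequences for sample size, Section 5 contains two examples, and Section 6 discusses the scope. The propositions are proved in the Appendix.

## 2 A bound for adaptive procedures

A *procedure* consists of a stopping time $N$ and a decision based on $Y_1,\dots,Y_N$. Both may use independent randomization. This covers any number of stages, futility stopping and sample size re-estimation. The procedure has *level $\alpha$* if it declares bioequivalence with probability at most $\alpha$ for every $\theta\in H_0$. We require this only for the given $\Sigma$.

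Power is evaluated at a planned alternative $\theta^*$, to which the procedure may be tailored. Put $\delta_k=\Delta-|\theta^*_k|>0$, let $Z\sim N(0,\Sigma)$, and define
$$w=E\max_k\frac{|Z_k|+z\sigma_k}{\delta_k},\qquad s=\max_k\frac{\sigma_k}{\delta_k}.$$
Our assumption on the dependence is the following.

**Condition (P).** After multiplying some endpoints by $-1$ if necessary, all off-diagonal entries of $\Sigma^{-1}$ are nonpositive.

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$, such that the following holds whenever (P) is satisfied and $w\ge Cs$.*

*(i) Every procedure of level $\alpha$ satisfies*
$$P_{\theta^*}\big(\text{bioequivalence is declared and }N\le(1-\varepsilon)w^2\big)\le\alpha+\varepsilon .$$

*(ii) For $n\ge(1+\varepsilon)w^2$, the test (1) has power at least $1-\varepsilon$ at $\theta^*$.*

The proof is in Appendix A.1. Part (ii) is routine, and the new statement is (i). The constant does not depend on $K$, $\Sigma$, $\theta^*$ or $\alpha$.

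Condition (P) says that all partial correlations are nonnegative after the sign changes. For normal vectors this is multivariate total positivity of order two [13]. It holds for:

- any pair of endpoints;
- compound symmetry with nonnegative correlation;
- one-factor models and nested random effects;
- Gauss–Markov sequences observed at arbitrary times.

It places no bound on the eigenvalues of $\Sigma$ and does not require correlations to decay.

The ratio $w/s$ measures the combined effect of multiplicity and level. Under compound symmetry with correlation $\rho\ge0$ and $\theta^*=0$,
$$w/s=z+\sqrt{2(1-\rho)\log K}+O(1).$$
Here the multiplicity term decreases only like $\sqrt{1-\rho}$, which agrees qualitatively with the simulations in [4].

## 3 Undetectable shifts of multiple endpoints

To prove (i) we need null configurations that mimic the planned alternative. Write $\mathrm{TV}$ for the total variation distance between the laws of two random vectors.

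**Proposition 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$, with the following property. Let $X$ be a centred nondegenerate normal vector with variances at most one, whose inverse covariance matrix has nonpositive off-diagonal entries. Then there is a finitely supported random vector $\vartheta$, independent of $X$, such that*
$$\max_k\vartheta_k\ge(1-\varepsilon)\,E\max_kX_k-C\quad\text{surely},\qquad \mathrm{TV}(X+\vartheta,X)\le\varepsilon .$$

The proof is in Appendix A.2. The proposition also determines a detection threshold for such noise. Suppose $m=E\max_kX_k\to\infty$, and test a zero mean against $\max_k\theta_k\ge r$. All tests are asymptotically powerless at $r=(1-\varepsilon)m$, while the maximum test is consistent at $r=(1+\varepsilon)m$.

The construction first reduces $X$ to a Gaussian free field on an electrical network. It then draws an endpoint from the law of the location of the maximum. Every endpoint is shifted by a convex function of its covariance with the one drawn.

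Several ingredients are borrowed. Chaining with measures of balls is due to Fernique and Talagrand [14, 15], and it was applied to free fields, up to constant factors, in [16]. The convex hull in Lemma 2 comes from the theory of Derrida's generalized random energy model [17]. The truncated second moment in Lemma 3 follows the approach to multiplicative chaos in [18]; see also [19]. The subdivision of edges is a finite version of the cable system used in [20]. The main new ingredient is Lemma 1. It shows that every free field is close enough to a tree, at every scale, for chaining to retain the leading constant.

## 4 Sample size

Let $n_{\rm IU}$ be the smallest $n$ for which (1) has power at least $1-\beta$ at $\theta^*$. Let $n_{\rm opt}$ be the smallest $n$ for which some level $\alpha$ procedure with $N\le n$ has that power.

**Proposition 3.**

*(a) Fix $\beta\in(0,1/2)$. Along any sequence of problems satisfying (P) with $w/\max(s,1)\to\infty$, both $n_{\rm opt}/w^2$ and $n_{\rm IU}/w^2$ tend to one.*

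*(b) There is an absolute constant $C_0$ such that $n_{\rm IU}\le C_0\,n_{\rm opt}$ whenever (P) holds and $\alpha,\beta\le1/4$.*

*(c) Proposition 1(ii) also holds for the version of (1) that uses sample standard deviations and $t$ quantiles, provided $w\ge C(\varepsilon,\alpha)\max(s,1)$.*

*(d) Proposition 1 also holds for $\Sigma=\Sigma_0+\Sigma_1$, where $\Sigma_0$ is positive definite and satisfies (P) and $\Sigma_1$ is positive semidefinite of rank $r$, provided $w\ge C(\varepsilon,\alpha)\,s\sqrt{1+r}$.*

The proof is in Appendix A.3. By (c), at a fixed level and in the regime of (a), the ordinary $t$-based analysis is first-order as efficient as the best procedure that knows $\Sigma$. Part (d) allows additional common factors with arbitrary loadings.

Proposition 1 also restricts designs with unbounded sample size. Under its assumptions, a level $\alpha$ procedure with power $1-\beta$ must enrol more than $(1-\varepsilon)w^2$ subjects with probability at least $1-\alpha-\beta-\varepsilon$ at $\theta^*$.

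## 5 Performance in two examples

### 5.1 Positive correlations are not enough

This example uses the familiar advantage of the chi-squared test against diffuse shifts [8]. Fix $\alpha,\beta\le1/4$, and take $\Delta=1$, $\theta^*=0$ and $K=2^q$. Let $A$ have rows $(1,q^{-3/4}v)$ for $v\in\{-1,1\}^q$, and put $\Sigma=AA^T+q^{-2}I$.

As $q\to\infty$, all correlations tend to one, $s\to1$, and $w\ge\sqrt{2/\pi}\,q^{1/4}$. By Gaussian concentration, $n_{\rm IU}$ grows at least like $\sqrt q$.

Write $\theta=A(\mu_0,\mu)^T+\theta^\perp$, with $\theta^\perp$ orthogonal to the columns of $A$. Under $H_0$, at least one of
$$|\mu_0|\ge1/3,\qquad \|\mu\|_2^2\ge\sqrt q/9,\qquad \|\theta^\perp\|_\infty\ge1/3$$
holds. Test these three hypotheses at level $\alpha$ by a $z$-test, a chi-squared test and the largest least squares residual, respectively. Declare bioequivalence if all three are rejected.

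The chi-squared statistic has standard deviation $\sqrt{2q}$ at $\theta^*$, and noncentrality at least $n\sqrt q/18$ under the second hypothesis. The residual noise tends to zero in the maximum norm. By Chebyshev's inequality, a sample size bounded in $q$ gives power $1-\beta$. Hence $n_{\rm IU}/n_{\rm opt}\to\infty$.

### 5.2 The min–max procedure

For two endpoints, the procedure in [4] selects the smaller estimate and compares it with $-\Delta$ using the selected endpoint's own standard error. The larger estimate is compared with $\Delta$ in the same way. Its justification in [4] is asymptotic at a fixed parameter value, and it does not extend uniformly over $H_0$.

To see this, let $\omega=\sigma_2/\sigma_1<1$, let $n_1$ be the first-stage sample size, and let $c$ be the first-stage critical value. Put
$$h=\omega(1-\omega)c,\qquad \theta=\big(-\Delta,\ -\Delta+h\sigma_1/\sqrt{n_1}\big)\in H_0.$$
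Let $U_1,U_2$ be the standardized first-stage errors. The lower hypothesis is rejected at stage 1 whenever $\omega c<h+\omega U_2<U_1$. As the correlation tends to one, the probability of this event tends to $1-\Phi(\omega c)$. The upper hypothesis is rejected at stage 1 with probability tending to one as $n_1\to\infty$.

With first-stage level $0.03$ and $\omega=0.7$, the limit is $0.094$, against a nominal overall level of $0.05$. The procedure therefore need not have level $\alpha$ in the sense of Section 2.

## 6 Discussion

Under (P), and when $w/s$ is large, the cost of multiple endpoints belongs to the problem. Using the correlation, giving up monotonicity or adding interim analyses cannot bring a successful trial to an end appreciably earlier than (1). Adaptation remains useful for learning the required sample size and for stopping futile trials.

The result is first order, and the constants obtained are large. With two endpoints and $\alpha=0.05$, the ratio $w/s$ is below three. There we obtain only Proposition 3(b), which does not exclude finite-sample gains of practical value. The sharp statement concerns settings such as densely sampled profiles or large panels of quality attributes.

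Section 5.1 shows that some assumption on the dependence is needed, while Proposition 3(d) shows that (P) is not necessary. We have not characterized all covariance matrices for which (1) is efficient, and we have not treated non-normal responses.

## References

1. Berger RL, Hsu JC. Bioequivalence trials, intersection-union tests and equivalence confidence sets. *Statist Sci* 1996;11:283–319.
2. Pallmann P, Jaki T. Simultaneous confidence regions for multivariate bioequivalence. *Stat Med* 2017;36:4585–4603.
3. Boulaguiem Y, Insolia L, Victoria-Feser MP, Couturier DL, Guerrier S. Multivariate adjustments for average equivalence testing. *Stat Med* 2025.
4. Østerdal ML, Raymond K, Pipper C. Properties of a confirmatory two-stage adaptive procedure for assessing average bioequivalence. arXiv:2203.09182.
5. Romano JP. Optimal testing of equivalence hypotheses. *Ann Statist* 2005;33:1036–1047.
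6. Laska EM, Meisner MJ. Testing whether an identified treatment is best. *Biometrics* 1989;45:1139–1151.
7. Berger RL. Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. *J Amer Statist Assoc* 1989;84:192–199.
8. Ingster YI, Suslina IA. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer; 2003.
9. Arias-Castro E, Candès EJ, Helgason H, Zeitouni O. Searching for a trail of evidence in a maze. *Ann Statist* 2008;36:1726–1757.
10. Addario-Berry L, Broutin N, Devroye L, Lugosi G. On combinatorial testing problems. *Ann Statist* 2010;38:3063–3092.
11. Abdalla P, Paouris G, Vershynin R. On the geometry of Gaussian mean shift detection. arXiv:2611.14264.
12. Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.
13. Karlin S, Rinott Y. M-matrices as covariance matrices of multinormal distributions. *Linear Algebra Appl* 1983;52/53:419–438.
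14. Talagrand M. Regularity of Gaussian processes. *Acta Math* 1987;159:99–149.
15. Ledoux M, Talagrand M. *Probability in Banach Spaces.* Springer; 1991.
16. Ding J, Lee JR, Peres Y. Cover times, blanket times, and majorizing measures. *Ann of Math* 2012;175:1409–1471.
17. Bovier A, Kurkova I. Derrida's generalised random energy models 1: models with finitely many hierarchies. *Ann Inst H Poincaré Probab Statist* 2004;40:439–480.
18. Berestycki N. An elementary approach to Gaussian multiplicative chaos. *Electron Commun Probab* 2017;22.
19. Perry A, Wein AS, Bandeira AS. Statistical limits of spiked tensor models. arXiv:1612.07728.
20. Lupu T. From loop clusters and random interlacements to the free field. *Ann Probab* 2016;44:2117–2146.

## Appendix

In A.1 and A.2, $C$ denotes a constant that depends only on $\varepsilon$ and may change from line to line. We use four standard facts.

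**(F1) Gaussian concentration.** Let $F$ be the maximum of finitely many jointly normal variables with standard deviations at most $s$. Each of $P(F-EF\ge ts)$ and $P(F-EF\le-ts)$ is at most $e^{-t^2/2}$. The expected maximum of $q$ such variables $F$ exceeds their largest expectation by at most $s\sqrt{2\log q}$.

**(F2) Sudakov's inequality** [15]. If $q$ centred jointly normal variables have pairwise $L^2$ distances at least $a$, their expected maximum is at least $c\,a\sqrt{\log q}$, with $c>0$ absolute.

**(F3) Subvectors.** Let a positive definite precision matrix $Q$ have nonpositive off-diagonal entries. Then $Q^{-1}$ has nonnegative entries, and every subvector has a precision matrix of the same kind. If $Q$ has nonnegative row sums, subvectors inherit this too. Both inheritance claims follow by deleting one coordinate $p$ at a time, which replaces $Q_{xy}$ by $Q_{xy}-Q_{xp}Q_{py}/Q_{pp}$.

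**(F4) Extending a shift.** A shift $\vartheta$ of a subvector $X_A$ of $X\sim N(0,\Sigma)$ extends to the shift $\Sigma_{\cdot A}\Sigma_{AA}^{-1}\vartheta$ of $X$. The likelihood ratio is unchanged. The total variation distance produced by a random shift is therefore also unchanged.

### A.1. Proof of Proposition 1

For (ii), put $Z=\sqrt n(\bar Y-\theta^*)$. The test (1) declares bioequivalence if $\max_k(|Z_k|+z\sigma_k)/\delta_k<\sqrt n$. By (F1),
$$\sqrt n\ge w+ts\quad\Longrightarrow\quad\text{the power is at least }1-e^{-t^2/2}. \tag{2}$$
This gives (ii).

For (i), put $\eta=\varepsilon/8$ and $n=\lfloor(1-\varepsilon)w^2\rfloor$. Let $D$ be the event in (i). It depends only on $Y_1,\dots,Y_n$ and the randomization. The case $n=0$ is trivial, so assume $n\ge1$. Make the sign changes in (P), which leave $H_0$ unchanged.

Divide the endpoints into at most $2\lceil1/\eta\rceil$ groups. Within a group, the $\theta_k^*$ are all nonnegative or all negative, and the ratios $\sigma_k/\delta_k$ differ by at most $\eta s$. For a group $A$ put
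$$m_A=E\max_{k\in A}Z_k/\delta_k,\qquad s_A=\min_{k\in A}\sigma_k/\delta_k .$$
By (F1) and the symmetry of $Z$,
$$w\le\max_A(m_A+zs_A)+\eta zs+Cs.$$
Since $zs\le w$, some group satisfies
$$m_A+zs_A\ge(1-\eta)w-Cs .$$
Changing all signs if necessary, assume that $\theta_k^*\ge0$ on this group.

Apply Proposition 2 to $(Z_k/(s\delta_k))_{k\in A}$, using (F3) and (F4). This gives a random shift $\vartheta$ with $\mathrm{TV}(Z+\vartheta,Z)\le\eta$. For each value of $\vartheta$ there is a $k\in A$ with $\vartheta_k/\delta_k\ge(1-\eta)m_A-Cs$. With this $k$ and $t=\Phi^{-1}(1-\eta)$, set
$$\theta'=\theta^*+\frac{\vartheta}{\sqrt n},\qquad \theta''=\theta'+\frac{(z-t)_+}{\sigma_k\sqrt n}\,\Sigma_{\cdot k}.$$
If $w/s$ exceeds a constant depending only on $\varepsilon$, then
$$\sqrt n\,\frac{\theta''_k-\theta^*_k}{\delta_k}\ge(1-\eta)^2w-Cs\ge(1-\varepsilon/2)w\ge\sqrt n .$$
Hence $\theta''\in H_0$ and $P_{\theta''}(D)\le\alpha$.

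With $n$ observations, the Mahalanobis distance between $\theta'$ and $\theta''$ is $(z-t)_+$. The Neyman–Pearson lemma gives
$$P_{\theta'}(D)\le\Phi\big((z-t)_+-z\big)=\max(\alpha,\eta).$$
Average over $\vartheta$ and use the sufficiency of $\bar Y$. This yields $P_{\theta^*}(D)\le\alpha+2\eta$, which proves (i). ∎

### A.2. Proof of Proposition 2

It suffices to treat $\varepsilon\le1/4$ and to prove the proposition with $\varepsilon$ replaced by an absolute multiple of itself. Call $X$ a *free field* if, in addition to the assumptions of the proposition, its precision matrix has nonnegative row sums. Steps 1–4 treat free fields, and Step 5 removes this restriction.

#### Step 1: the network

Let $X$ be a free field indexed by $V$, with covariance matrix $G$ and $Q=G^{-1}$. Add a vertex $o$, at which all functions vanish. Give the edge $xy$ conductance $c_{xy}=-Q_{xy}$, and the edge $xo$ conductance $c_{xo}=\sum_yQ_{xy}$. Define
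$$\langle f,g\rangle=f^TQg=\sum_{\text{edges }xy}c_{xy}\,(f(x)-f(y))(g(x)-g(y)).$$
Norms and projections below refer to this inner product, for which $X$ is a standard normal vector. With $g_x=G_{\cdot x}$ we have $\langle g_x,f\rangle=f(x)$.

We need the *maximum principle*: if $Qf\le0$ outside $A$ and $f\le a$ on $A$, where $a\ge0$, then $f\le a$ everywhere. Indeed, $\varphi=(f-a)_+$ vanishes on $A$, and the edge formula gives $\|\varphi\|^2\le\langle\varphi,f\rangle\le0$. In particular,
$$0\le G_{xy}\le\min(G_{xx},G_{yy}).$$

For $t\ge0$, split $g_x$ into
$$b_{x,t}=\min(g_x,t),\qquad f_{x,t}=(g_x-t)_+ .$$
Both $Qg_x$ and $Q(t\mathbf 1)$ are nonnegative, and the off-diagonal entries of $Q$ are nonpositive. Therefore
$$Qb_{x,t}\ge0,\qquad Qf_{x,t}\le0\ \text{ outside }\{x\},\qquad \|b_{x,t}\|^2=b_{x,t}(x)-\langle f_{x,t},b_{x,t}\rangle\le t. \tag{3}$$

Define
$$d(x,y)=\max(G_{xx},G_{yy})-G_{xy},\qquad B(x,u)=\{y:\ G_{yy}\le G_{xx},\ d(x,y)\le u\}.$$
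Then $|G_{xx}-G_{yy}|\le d(x,y)$, and $d(x,y)>0$ for $x\ne y$.

#### Step 2: splitting a ball

**Lemma 1.** *There is an $M$, depending only on $\varepsilon$, with the following property. For every $\xi\in V$ and $u>0$, the set $\{x:d(x,\xi)\le u\}$ can be partitioned into at most $M$ pieces such that, for $x,y$ in the same piece,*
$$p\in B(x,u)\quad\Longrightarrow\quad d(y,p)\le(1+\varepsilon)u .$$

*Proof.* Put $\eta=\varepsilon/4$. The variances in the set lie in an interval of length $2u$. Divide the set into at most $2/\eta+1$ bins, on each of which $v-\eta u\le G_{xx}\le v$ for some $v$. Fix a bin and put $t_0=v-(1+2\eta)u$.

If $t_0\le0$, the bin is an admissible piece, because $d(y,p)\le v\le(1+2\eta)u$. Assume from now on that $t_0>0$.

Let $\chi(r)$ be the point of $[t_0-u,t_0]$ nearest to $r$. Define a pseudometric on the bin by
$$\varrho(x,y)=\max_{p:\,G_{pp}\le v}|\chi(G_{xp})-\chi(G_{yp})|.$$
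Take a maximal subset $T$ of the bin whose pairwise distances exceed $\eta u$. Form pieces by assigning each point to a member of $T$ within distance $\eta u$.

Let $x,y$ share a piece and let $p\in B(x,u)$. Then $G_{pp}\le v$ and $G_{xp}\ge t_0$. Since $\varrho(x,y)\le2\eta u<u$, we get $G_{yp}\ge t_0-2\eta u$. Hence $d(y,p)\le(1+4\eta)u$, as required.

It remains to bound $|T|$. Give a pair $\{x,y\}\subset T$ one colour if $G_{xy}\le t_0$. Otherwise colour it by the interval $(t,t+\eta^2u/20]$ that contains $G_{xy}$, where $t=t_0+i\eta^2u/20$ for an integer $i\ge0$. Since $v-t_0\le3u/2$, the number of colours is bounded in terms of $\eta$. By Ramsey's theorem, it suffices to bound the size $q$ of a monochromatic subset $T'$ in terms of $\eta$.

*Case 1: $G_{xy}\le t_0$ for distinct $x,y\in T'$.* Put $F=\sum_{x\in T'}f_{x,t_0}$. Then $F\le3u/2$ on $T'$, and hence everywhere by (3) and the maximum principle. On the other hand, $G_{x\xi}\ge G_{xx}-u\ge t_0+\eta u$ for $x\in T'$, so $F(\xi)\ge q\eta u$. Thus $q\le3/(2\eta)$.

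*Case 2: $t<G_{xy}\le t+\eta^2u/20$ for distinct $x,y\in T'$.* Omit the subscript $t$ and put
$$D_{xy}=\langle f_x,b_y\rangle=(G_{xy}-t)_+-\langle f_x,f_y\rangle .$$
This is symmetric in $x,y$, and it is nonnegative by (3). Since $\sum_{x,y\in T'}\langle f_x,f_y\rangle\ge0$,
$$\sum_{x,y\in T'}D_{xy}\le\tfrac32qu+q(q-1)\eta^2u/20. \tag{4}$$

For $x\ne y$ we have $\langle b_x,b_y\rangle=t-D_{xy}$. By (3), $\|b_x-b_y\|^2\le2D_{xy}$.

Let $p$ attain $\varrho(x,y)$, and label the pair so that $G_{xp}>G_{yp}$. Then $G_{xp}>t_0-u$, which gives
$$\|g_p-g_x\|^2\le2(v-t_0+u)\le5u.$$
Since $t\ge t_0$ and $b_x(x)=b_y(x)=t$,
$$\eta u<\varrho(x,y)\le b_x(p)-b_y(p)=\langle b_x-b_y,\ g_p-g_x\rangle\le\sqrt{10uD_{xy}} .$$
So $D_{xy}>\eta^2u/10$ for all $x\ne y$. By (4), $q<1+30/\eta^2$. ∎

#### Step 3: bounding the maximum

Let $\tau$ be the almost surely unique maximizer of $X$, and let $\mu$ be its law. Since $G$ is positive definite, $\mu$ charges every point.

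Put $u_j=(1+\varepsilon)^{-j}$ for integers $j$. Choose $J\ge1$ such that $u_{J-2}<d(x,y)$ for all $x\neq y$. Define the levels
$$t_j(x)=(G_{xx}-u_j)_+\quad(0\le j<J),\qquad t_J(x)=G_{xx},$$
so that $t_0(x)=0$. For $1\le j\le J$ put
$$v_j(x)=t_j(x)-t_{j-1}(x),\qquad h_j(x)=-\log\mu\big(B(x,u_{j-1})\big),$$
$$H_j(x)=\frac{2}{1+\varepsilon}\big((1-\varepsilon)h_j(x)-2\kappa\big)_+ .$$
Here $\kappa>0$ depends only on $\varepsilon$ and is chosen so that
$$2e^{-\varepsilon\kappa}+2e^{-\kappa}/\varepsilon\le\varepsilon^2. \tag{5}$$
Both $h_j$ and $H_j$ are nondecreasing in $j$.

Let $\Psi(x)$ be the maximum of $\sum_j\lambda_jv_j(x)$ subject to
$$0\le\lambda_1\le\dots\le\lambda_J,\qquad \sum_{i\le j}\lambda_i^2v_i(x)\le H_j(x)\quad\text{for all }j. \tag{6}$$
The maximum is attained because $v_J(x)>0$.

**Lemma 2.** *With probability at least $1-\varepsilon$,*
$$X_\tau\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,\Psi(\tau)+C .$$

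*Proof.* Fix one partition from Lemma 1 for each centre and each radius $u_j$.

*A random chain.* Put $\xi_{J+1}=\tau$ and proceed for $j=J,\dots,1$. Suppose that $d(\tau,\xi_{j+1})\le u_{j-1}$. Let $S$ be the piece containing $\tau$ in the partition with centre $\xi_{j+1}$ and radius $u_{j-1}$. Using fresh randomness, draw $\xi_j$ from $\mu$ conditioned on
$$U_j(S)=\bigcup_{x\in S}B(x,u_{j-1}).$$
Lemma 1 gives $d(\tau,\xi_j)\le u_{j-2}$, so the construction can continue. By the choice of $J$, we have $\xi_J=\tau$.

Let $R_i(y,\cdot)$ be the sum of the laws $\mu(\cdot\mid U_i(S))$ over all pieces $S$ with centre $y$ and radius $u_{i-1}$. Its total mass is at most $M$. Since $U_j(S)\supset B(\tau,u_{j-1})$ when $\tau\in S$,
$$P(\xi_1=y_1,\dots,\xi_j=y_j\mid X)\le e^{h_j(\tau)}\,\mu(y_j)\prod_{i<j}R_i(y_{i+1},y_i). \tag{7}$$

*Approximating subspaces.* Let $E_j(y)$ be the span of the vectors $b_{y,t_+}$ with
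$$t=G_{yy}-i\varepsilon u_{j-2},\qquad i=0,\dots,\lceil2/\varepsilon\rceil .$$
It contains $g_y$ and has dimension at most $3/\varepsilon$. Let $\Pi_j$ be the projection onto $E_1(\xi_1)+\dots+E_j(\xi_j)$, with $\Pi_0=0$.

Write $u=u_{j-2}$ and $y=\xi_j$. Then $G_{\tau\tau}-u\in[G_{yy}-2u,G_{yy}]$. So one of the grid values $t$ satisfies
$$G_{\tau\tau}-(1+\varepsilon)u\le t\le G_{\tau\tau}-u\le G_{\tau y}.$$
By (3),
$$\|g_\tau-b_{y,t_+}\|^2\le G_{\tau\tau}-t_+\le(1+\varepsilon)^3u_j .$$
We also have $\|g_\tau\|^2=G_{\tau\tau}$ and $\Pi_Jg_\tau=g_\tau$. Put $a_j=(1+\varepsilon)^{-3/2}\|(\Pi_j-\Pi_{j-1})g_\tau\|$. It follows that
$$\sum_{i>j}a_i^2\le\min(G_{\tau\tau},u_j)=\sum_{i>j}v_i(\tau)\qquad(0\le j<J). \tag{8}$$

*The noise in these subspaces.* Put $W_j=\|\Pi_jX\|^2$. A chi-squared variable $W$ with $l$ degrees of freedom has $Ee^{(1-\varepsilon)W/2}=\varepsilon^{-l/2}$. Summing over deterministic chains and using (7), we obtain
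$$E\exp\big\{(1-\varepsilon)W_j/2-h_j(\tau)\big\}\le M^{j-1}\varepsilon^{-3j/(2\varepsilon)} .$$
Apply Markov's inequality with failure probability $\varepsilon2^{-j}$ for each $j$. With probability at least $1-\varepsilon$,
$$W_j\le\omega H_j(\tau)+Cj\quad\text{for all }j,\qquad\text{where }\omega=\frac{1+\varepsilon}{(1-\varepsilon)^2}.$$
We work on this event and omit the argument $\tau$.

Put $W_0'=W_0''=0$ and
$$W_j''=\max_{1\le i\le j}(W_i-\omega H_i)_+\le Cj,\qquad W_j'=W_j-W_j''\le\omega H_j .$$
Both sequences are nondecreasing. For $W'$, note that $W_j'=\omega H_j\ge W'_{j-1}$ whenever $W''$ increases at $j$.

Expanding $X_\tau=\langle g_\tau,X\rangle$ over the orthogonal increments of $\Pi_j$ gives
$$(1+\varepsilon)^{-3/2}X_\tau\le\sum_ja_j\sqrt{W_j-W_{j-1}}\le\sum_ja_j\sqrt{W_j'-W_{j-1}'}+\sum_{j\ge1}\sqrt{Cj\,u_{j-1}} . \tag{9}$$
The last series converges, and its sum depends only on $\varepsilon$.

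*The convex hull.* Take the greatest convex function on $[0,t_J]$ lying below the points $(t_j,W_j'/\omega)$, $0\le j\le J$. Its vertices occur at indices $0=j_0<\dots<j_l=J$. These divide $\{1,\dots,J\}$ into blocks $(j_{i-1},j_i]$. Let $\lambda_j$ be the square root of the slope on the block containing $j$. Then $\lambda$ satisfies (6).

On each block $I$, the Cauchy–Schwarz inequality gives
$$\sum_{j\in I}a_j\sqrt{W_j'-W_{j-1}'}\le\Big(\sum_{j\in I}a_j^2\Big)^{1/2}\Big(\omega\sum_{j\in I}\lambda_j^2v_j\Big)^{1/2}\le\frac{\sqrt\omega}{2}\sum_{j\in I}\lambda_j(a_j^2+v_j).$$
Since $\lambda$ is nonnegative and nondecreasing, summation by parts and (8) give $\sum_j\lambda_ja_j^2\le\sum_j\lambda_jv_j$. The first sum on the right of (9) is therefore at most $\sqrt\omega\,\Psi(\tau)$. Finally, $(1+\varepsilon)^{3/2}\sqrt\omega=(1+\varepsilon)^2/(1-\varepsilon)$. ∎

#### Step 4: hiding the shift

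For each $x$, let $\lambda(x)$ attain $\Psi(x)$. Define
$$\vartheta_{x,j}=\sum_{i\le j}\lambda_i(x)\big(b_{x,t_i(x)}-b_{x,t_{i-1}(x)}\big),\qquad \vartheta_x=\vartheta_{x,J}.$$
Then $\vartheta_x\ge0$ and $\vartheta_x(x)=\Psi(x)$.

**Lemma 3.** *If $\tau'\sim\mu$ is independent of $X$, then $\mathrm{TV}(X+\vartheta_{\tau'},X)\le\varepsilon$.*

*Proof.* Regard each edge of conductance $c>0$ as an interval of length $1/c$, and interpolate every $g_x$ linearly along it. Insert a vertex wherever some $g_x$, $x\in V$, crosses one of its levels $t_j(x)$. Give each resulting edge the reciprocal of its length as conductance.

The interpolated $g_x$ satisfies $Qg_x=\mathbf 1_{\{x\}}$ in the enlarged network. Hence the Gaussian field of that network, restricted to $V$, has the original law. Restriction cannot increase total variation distance, so we may work in the enlarged network. The relations (3) remain valid there.

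For fixed $x$, the increments $b_{x,t_j(x)}-b_{x,t_{j-1}(x)}$ now vary on disjoint sets of edges, so they are orthogonal. They sum to $g_x$, so the squared norm of each equals its value at $x$, which is $v_j(x)$. By (6),
$$q_j(x):=\|\vartheta_{x,j}\|^2\le H_j(x).$$
Also, with $\lambda_0=0$,
$$\vartheta_y=\sum_j\big(\lambda_j(y)-\lambda_{j-1}(y)\big)f_{y,t_{j-1}(y)} .$$
The coefficients are nonnegative. Thus (3) gives
$$\langle\varphi,\vartheta_y\rangle\le0\quad\text{whenever }\varphi\ge0\text{ and }\varphi(y)=0. \tag{10}$$

*Truncation.* Let $\ell(\varphi)=\exp(\langle\varphi,X\rangle-\|\varphi\|^2/2)$ be the likelihood ratio of a shift $\varphi$. Put
$$A_x=\big\{\langle\vartheta_{x,j},X\rangle\le(1+\varepsilon/2)q_j(x)+\kappa\text{ for all }j\big\},\qquad L=\sum_x\mu(x)\,\ell(\vartheta_x)\mathbf 1_{A_x}.$$
Under the shift $\vartheta_x$, the sequence $\langle\vartheta_{x,j},X\rangle-q_j(x)$ has independent centred normal increments and variance $q_j(x)$. The maximal inequality for its exponential martingale with parameter $\varepsilon$ shows that $A_x$ fails with probability at most $e^{-\varepsilon\kappa}$. Hence
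$$EL\ge1-e^{-\varepsilon\kappa}.$$

If $q_j(x)=0$, then $\ell(\vartheta_{x,j})=1$. Otherwise $H_j(x)>0$, and on $A_x$,
$$\log\ell(\vartheta_{x,j})\le(1+\varepsilon)H_j(x)/2+\kappa=(1-\varepsilon)h_j(x)-\kappa .$$
In both cases,
$$\ell(\vartheta_{x,j})\le1+e^{-\kappa}e^{(1-\varepsilon)h_j(x)}\quad\text{on }A_x. \tag{11}$$

*The second moment.* Consider a pair with $G_{yy}\le G_{xx}$. Let $j=j(x,y)$ be the least $j\ge1$ with $t_j(x)\ge G_{xy}$. Then $y\in B(x,u_{j-1})$.

The remainder $\varphi=\vartheta_x-\vartheta_{x,j}$ is nonnegative and vanishes at $y$. By (10),
$$E[\ell(\varphi)\ell(\vartheta_y)]=e^{\langle\varphi,\vartheta_y\rangle}\le1 .$$
Orthogonality gives $\ell(\vartheta_x)=\ell(\vartheta_{x,j})\ell(\varphi)$. Together with (11), this yields
$$E\big[\ell(\vartheta_x)\mathbf 1_{A_x}\ell(\vartheta_y)\mathbf 1_{A_y}\big]\le1+e^{-\kappa}e^{(1-\varepsilon)h_{j(x,y)}(x)} .$$

Fix $x$ and $r\ge0$. The points $y$ with $h_{j(x,y)}(x)>r$, if there are any, lie in $B(x,u_{i-1})$, where $i$ is the least index with $h_i(x)>r$. Their $\mu$-mass is therefore at most $e^{-r}$. Integrating this tail bound gives
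$$\sum_{y:\,G_{yy}\le G_{xx}}\mu(y)\,e^{(1-\varepsilon)h_{j(x,y)}(x)}\le1/\varepsilon .$$
The remaining pairs are handled by exchanging $x$ and $y$. Thus $EL^2\le1+2e^{-\kappa}/\varepsilon$, and (5) gives $E(1-L)^2\le\varepsilon^2$.

The likelihood ratio of $X+\vartheta_{\tau'}$ is at least $L$. Hence the total variation distance is at most $E(1-L)_+\le\varepsilon$. ∎

Now put $m=E\max_xX_x$. By (F1), $X_\tau\ge m-C$ with probability at least $1-\varepsilon$. By Lemma 2, the set
$$\{x:\Psi(x)\ge(1-3\varepsilon)m-C\}$$
has $\mu$-mass at least $1-2\varepsilon$. Condition $\tau'$ on this set, which changes its law by at most $2\varepsilon$ in total variation. With Lemma 3, this proves the proposition for free fields, with $3\varepsilon$ in place of $\varepsilon$ and a nonnegative shift.

#### Step 5: reduction to a free field

Let $X\sim N(0,\Sigma)$ be as in the proposition, and put $m=E\max_xX_x$. For $i\ge0$ let
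$$V_i=\{x:2^{-i-1}<\Sigma_{xx}\le2^{-i}\}.$$
For nonempty $V_i$, let $\nu$ minimize $\nu^T\Sigma\nu$ over probability vectors on $V_i$. Write the minimum as $2^{-i}/R_i$, where $R_i\ge1$. Put $\phi=\Sigma\nu$. The first-order condition for the minimum, and the bound on the variances, give
$$2^{-i}/R_i\le\phi_x\le2^{-i}\qquad(x\in V_i).$$
By (F3), the precision matrix of $(X_x/\phi_x)_{x\in V_i}$ has nonpositive off-diagonal entries. Its row sums are $\phi_x\nu_x\ge0$.

We next bound $R_i$. Draw $q=\lceil\sqrt{R_i}/2\rceil$ points independently from $\nu$. Covariances are nonnegative, so by Markov's inequality a given pair has covariance above $2^{-i-2}$ with probability at most $4/R_i$. Since $2q(q-1)<R_i$, with positive probability no pair does. There are therefore $q$ coordinates with pairwise squared $L^2$ distances at least $2^{-i-1}$. By (F2),
$$\log R_i\le C2^i(1+m^2).$$

Consequently $V_i$ can be divided into at most $C2^i(1+m^2)$ classes, on each of which $\phi$ varies by a factor of at most $1+\varepsilon$. By (F1), for $t\ge2$ the probability that some class maximum exceeds its expectation by $t$ is at most
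$$\sum_{i\ge0}C2^i(1+m^2)e^{-2^{i-1}t^2}\le C(1+m^2)e^{-t^2/2}.$$
This is at most $1/2$ for some $t\le\varepsilon m+C$. On the other hand, $\max_xX_x\ge m-2$ with probability above $1/2$. Hence some class $A$ satisfies
$$E\max_{x\in A}X_x\ge(1-\varepsilon)m-C .$$

On $A$, put $\gamma_x=\phi_x/\min_A\phi\in[1,1+\varepsilon]$ and $X'_x=X_x/\gamma_x$. By (F3), $X'$ is a free field. Moreover,
$$E\max_AX_x\le(1+\varepsilon)\,E\big(\max_AX'_x\big)_+\le(1+\varepsilon)\big(E\max_AX_x'+1\big).$$
Take the nonnegative shift of $X'$ from Step 4, multiply it coordinatewise by $\gamma$, and extend it by (F4). The resulting shift has a coordinate of size at least $(1-5\varepsilon)m-C$, and its total variation distance is at most $3\varepsilon$. ∎

### A.3. Proof of Proposition 3

(a) Take $\varepsilon<1/2-\beta$, so that $\alpha+\varepsilon<1-\beta$. By Proposition 1, eventually
$$(1-\varepsilon)w^2<n_{\rm opt}\le n_{\rm IU}\le(1+\varepsilon)w^2+1.$$
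Since $w\to\infty$ and $\varepsilon$ is arbitrary, the claim follows.

(b) The Mahalanobis distance from $\theta^*$ to $H_0$ is $1/s$. The Neyman–Pearson lemma gives
$$\sqrt{n_{\rm opt}}\ge s\big(z+\Phi^{-1}(1-\beta)\big).$$
For $\alpha,\beta\le1/4$, both $s$ and $s\sqrt{2\log(1/\beta)}$ are therefore at most an absolute multiple of $\sqrt{n_{\rm opt}}$.

The same is true of $w$. Indeed, Proposition 1 with $\varepsilon=1/4$ shows that either $w<Cs$ or $n_{\rm opt}>3w^2/4$. By (2),
$$n_{\rm IU}\le1+\big(w+s\sqrt{2\log(1/\beta)}\big)^2,$$
and the claim follows because $n_{\rm opt}\ge1$.

(c) Let $Z^{(1)},\dots,Z^{(n-1)}$ be independent copies of $Z$. The variables $(n-1)\hat\sigma_k^2$ have the same joint law as the sums $\sum_i(Z_k^{(i)})^2$. Chevet's inequality [15] gives, with an absolute constant $c$,
$$E\max_k\frac1{\delta_k}\Big(\sum_i(Z_k^{(i)})^2\Big)^{1/2}\le c\Big(E\max_k\frac{|Z_k|}{\delta_k}+s\sqrt{n-1}\Big).$$
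For $n\ge w^2\ge2$, it follows that $E\max_k\hat\sigma_k/\delta_k\le c(s+2)$.

The quantiles $t_{n-1,1-\alpha}$ are bounded in terms of $\alpha$. By Markov's inequality and (F1), with probability at least $1-\varepsilon$,
$$\max_k\frac{\sqrt n\,|\bar Y_k-\theta_k^*|+t_{n-1,1-\alpha}\hat\sigma_k}{\delta_k}\le w+C'(\varepsilon,\alpha)\max(s,1).$$
Under the stated assumption the right side is below $\sqrt n$, so bioequivalence is declared.

(d) The proof of Proposition 1(ii) did not use (P). For (i), take a level $\alpha$ procedure for $\Sigma$. Adding independent $N(0,\Sigma_1)$ noise to each observation turns it into a procedure for $\Sigma_0$ with the same operating characteristics.

Let $w_0$ and $s_0$ be the quantities $w$ and $s$ computed from $\Sigma_0$. The $k$th coordinate of the added noise is at most $\sigma_k\|U\|_2$ in absolute value, where $U$ is standard normal in $\mathbb R^r$. Therefore
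$$s_0\le s,\qquad w_0\ge w-s(\sqrt r+z).$$
Under the stated assumption, $w_0\ge(1-\varepsilon/4)w$. Hence $(1-\varepsilon)w^2\le(1-\varepsilon/2)w_0^2$. Proposition 1(i), applied to $\Sigma_0$ with $\varepsilon/2$, completes the proof. ∎
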